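\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\pr}{\mathrm{pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sequential GEE estimation with variable selection:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Chang (2019) proposed a sequential procedure that selects
variables and builds a fixed-size confidence ellipsoid from generalized
estimating equations under an adaptive design. We give a short proof of their
main theorem, using only the martingale strong law and the martingale central
limit theorem. Its conclusions on sample size and variable selection hold under
the original conditions. Its conclusion on coverage is false under those
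conditions alone, as we show by an example. We prove it for all precisions
outside a set of density zero, and for all precisions under one further
condition, which is weaker than what the original argument uses implicitly.

\medskip\noindent
\emph{Keywords:} Adaptive design; Fixed-size confidence set; Generalized
estimating equations; Martingale central limit theorem; Stopping time.
\end{abstract}

\section{Introduction}

Clustered and longitudinal responses are often analyzed with the generalized
estimating equations (GEE) of Liang and Zeger (1986). When subjects are recruited
one at a time, the data already seen can guide the choice of the next subject,
the choice of variables and the decision to stop. The resulting sample size is
random, and inference based on it needs its own justification.

Sequential confidence sets of fixed size go back to Anscombe (1952) and Chow and
Robbins (1965). Chang (1996) treated generalized linear models, and Wang and
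Chang (2013) added variable selection to linear regression through an adaptive
shrinkage estimate (ASE). Chen, Wang and Chang (2019), hereafter CWC, extended
this to GEE with adaptive designs. Their main result, Theorem~2, has four parts:
(i) the stopping time is asymptotically efficient, (ii) the coverage probability
tends to its nominal value, and the number of selected variables is consistent
(iii) almost surely and (iv) in mean.

Their proof, the only one known to us, establishes uniform continuity in
probability and then applies Anscombe's theorem. It takes the convergence rate,
the behavior of the Jacobian and asymptotic normality from Yin, Zhao and Wei
(2006), and refers to Wang and Chang (2013) for (iii) and (iv). We need none of
these results. Two observations replace them. First, the conditions force all
eigenvalues of the information matrices to have the same order, so that crude
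norm bounds suffice to linearize the estimating equation. Second, the stopped
score is a martingale, so the central limit theorem applies to it directly, with
no fixed-sample limit to transfer.

The second idea is not new: see Lai and Siegmund (1983) for fixed-accuracy
estimation and Helland (1982) for martingales summed up to a stopping time. We
also use the bracketing argument of Chow and Robbins (1965), strong laws on the
scale of the design in the manner of Lai and Wei (1982), and the usual
contraction argument for roots of estimating equations (see Jacod and S\o rensen,
2018).

We do not prove part (ii) exactly as printed, because it is false. We prove (i),
(iii) and (iv) under the conditions of CWC. Under the same conditions we prove
(ii) outside a set of precisions of density zero. No exceptions are needed when,
for example, information grows at the usual rate $\rho(n)=n$ or the working
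covariance is correct.

Section~2 describes the procedure and states the results. Section~3 gives the
counterexample and Section~4 a brief discussion. All proofs are in the Appendix.

\section{Methodology}

\subsection{Model}

Subject $i$ has a response $y_i\in\mathbb R^m$ and an $m\times p$ covariate
matrix $X_i$. For a filtration $\{\mathcal F_i\}$, the response $y_i$ is
$\mathcal F_i$-measurable and $X_i$ is $\mathcal F_{i-1}$-measurable. Write
$E_{i-1}$ for expectation given $\mathcal F_{i-1}$, and suppose that
\[
 y_i=h(X_i\beta_0)+e_i,\qquad E_{i-1}e_i=0 .
\]
Let $A(u)=\partial h\tr(u)/\partial u$, and let $V(u)$ be a working covariance,
which may be misspecified. Put
\begin{gather*}
 W_i(\beta)=X_i\tr A(X_i\beta)V^{-1}(X_i\beta),\qquad
 \xi_i(\beta)=W_i(\beta)\{y_i-h(X_i\beta)\},\\
 S_n(\beta)=\sum_{i\le n}\xi_i(\beta),\quad
 H_n(\beta)=\sum_{i\le n}W_i(\beta)A\tr(X_i\beta)X_i,\quad
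 M_n(\beta)=\sum_{i\le n}\xi_i(\beta)\xi_i\tr(\beta).
\end{gather*}
An omitted argument is $\beta_0$. With $\|\cdot\|$ the Euclidean norm, let
\[
 B_n=\sum_{i\le n}E_{i-1}(\xi_i\xi_i\tr),\qquad g_n=\sum_{i\le n}\|X_i\|^2 .
\]
The extreme eigenvalues of $\sum_{i\le n}X_i\tr X_i$ are
$\underline\lambda_n\le\bar\lambda_n$, so that
$\bar\lambda_n\le g_n\le p\bar\lambda_n$.

The symbols $O$, $o$, $\lesssim$ and $\asymp$ refer to almost every sample path,
and their constants may be random. Inequalities between symmetric matrices are in
the nonnegative definite order.

\subsection{The quasi-likelihood estimate}

The conditions of CWC are as follows.
\begin{enumerate}
\item[(C1)] On $\mathbb R^m$, $h$ is $C^2$, $A$ is nonsingular, and $V$ is
 $C^1$ and positive definite.
\item[(C2)] Almost surely $\sup_i\|X_i\|<\infty$, $\underline\lambda_n\to\infty$
 and $L_n:=\ell(\bar\lambda_n)/\underline\lambda_n=O(1)$, where
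 $\ell(x)=(x\log x)^{1/2}(\log\log x)^{1/2+\eta}$ for some $\eta>0$.
\item[(C3)] $\sup_iE_{i-1}\|e_i\|^2<\infty$ almost surely.
\item[(C4)] For constants $c>0$ and $r>2$, almost surely
 $E_{i-1}(e_ie_i\tr)\ge cI_m$ for all $i$ and $\sup_iE_{i-1}\|e_i\|^r<\infty$.
\item[(C5)] $\tilde M_n^{-1/2}M_n\tilde M_n^{-1/2}\to I_p$ in probability for
 some non-random positive definite $\tilde M_n$.
\item[(C6)] $M_n^{-1/2}H_n/\rho(n)^{1/2}\to\Sigma^{1/2}$ almost surely, for a
 continuous increasing function $\rho$ and a positive definite matrix $\Sigma$,
 both non-random.
\end{enumerate}
We assume (C1)--(C6) throughout, and take $r\le4$ without loss of generality.
Although (C2) appears to allow ill-conditioned designs, the other conditions rule
them out.

\begin{lemma}\label{lem:scale}
Almost surely, $\underline\lambda_n\asymp g_n\asymp\rho(n)$,
$H_n\asymp M_n\asymp\rho(n)I_p$, $M_n-B_n=o(\rho(n))$ and
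$\rho(n+1)/\rho(n)\to1$.
\end{lemma}

\begin{lemma}\label{lem:lin}
The following hold almost surely. For every sequence $\beta_n\to\beta_0$, both
$H_n(\beta_n)-H_n$ and $M_n(\beta_n)-M_n$ are $o(\rho(n))$. For large $n$ the
equation $S_n(\beta)=0$ has roots $\tilde\beta_n$ with $\tilde\beta_n\to\beta_0$,
and any such roots satisfy
\begin{equation}\label{eq:lin}
 \tilde\beta_n-\beta_0=\{I_p+o(1)\}H_n^{-1}S_n=o(L_n).
\end{equation}
\end{lemma}

As in CWC, the maximum quasi-likelihood estimate $\tilde\beta_n$ is an
$\mathcal F_n$-measurable choice of these consistent roots.

\subsection{The shrinkage estimate at a stopping time}

Let $J=\{j:\beta_{0j}\ne0\}$ have $p_0\ge1$ elements. The variables selected at
stage $n$ are $J_n=\{j:|\tilde\beta_{nj}|>\tau_n\}$, where the positive
$\mathcal F_n$-measurable thresholds satisfy
\begin{equation}\label{eq:tau}
 \tau_n\to0,\qquad L_n=O(\tau_n).
\end{equation}
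Let $D_0$ and $D_n$ be the coordinate projections onto $J$ and $J_n$. The ASE is
$\hat\beta_n=D_n\tilde\beta_n$, and its sandwich covariance estimate is
$\hat\Gamma_n=H_n^{-1}(\hat\beta_n)M_n(\hat\beta_n)H_n^{-1}(\hat\beta_n)$.

\begin{remark}
The threshold of CWC is $\tau_n=(\Lambda_n^{1/2}\kappa_n/\epsilon)^{1/\gamma}$,
where $\Lambda_n^{1/2}\kappa_n\to0$ and
$\Lambda_n^{1/2+\gamma\delta}\kappa_n\to\infty$, with $\epsilon,\gamma>0$ and
$0<\delta<1/2$. They print $\Lambda_n=L_n$, but the two limits are then
incompatible, since $L_n$ is bounded. The least squares version has $\Lambda_n=n$
(Wang and Chang, 2018, equation (11)), so a negative power of $L_n$ is evidently
meant. With $\Lambda_n=L_n^{-1}$ or $L_n^{-2}$, the limits say that $\tau_n\to0$
and $\tau_n\Lambda_n^{\delta}\to\infty$, which imply \eqref{eq:tau}.
\end{remark}

By \eqref{eq:lin} and \eqref{eq:tau}, the error of $\tilde\beta_n$ is $o(\tau_n)$
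and $\tau_n\to0$. Hence $J_n=J$ eventually, and $\hat\beta_n\to\beta_0$.
Lemmas~\ref{lem:scale} and \ref{lem:lin} and (C6) then give, almost surely,
\begin{equation}\label{eq:as}
 J_n=J\ \text{ for all large }n,\qquad \rho(n)\hat\Gamma_n\to\Sigma^{-1}.
\end{equation}

Call $\mathcal E\subset(0,\infty)$ a set of \emph{density zero} if the Lebesgue
measure of $\mathcal E\cap(0,T)$ is $o(T)$. The next condition is not in CWC, and
we assume it only where we say so.
\begin{enumerate}
\item[(C7)] $g_n/g_k\to1$ in probability whenever $n,k\to\infty$ along non-random
 sequences with $\rho(n)/\rho(k)\to1$.
\end{enumerate}

\begin{theorem}\label{thm:clt}
Let $N_t$, $t>0$, be finite stopping times, measurable in $(t,\omega)$, with
$\rho(N_t)/t\to1$ almost surely. There is a non-random set $\mathcal E$ of
density zero such that, as $t\to\infty$ outside $\mathcal E$,
\[
 t^{1/2}(\hat\beta_{N_t}-\beta_0)\to N(0,D_0\Sigma^{-1}D_0)
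 \quad\text{in distribution}.
\]
Under {\rm(C7)}, $\mathcal E$ can be taken empty.
\end{theorem}

\subsection{The sequential confidence set}

Let $\hat p_0(n)=|J_n|$. Let $a_n^2$ and $a^2$ be the $1-\alpha$ quantiles of
$\chi^2(\hat p_0(n))$ and $\chi^2(p_0)$. Let $\nu_n$ and $\nu$ be the largest
eigenvalues of $D_n\hat\Gamma_nD_n$ and $D_0\Sigma^{-1}D_0$. For a precision
$d>0$, the stopping time is
\[
 N=\inf\{n\ge n_0:a_n^2\nu_n\le d^2\}.
\]
We set $a_n^2\nu_n=\infty$ if $J_n$ is empty or $\hat\Gamma_n$ is singular or
undefined, since there is then no ellipsoid to report. The confidence set $R_N$
consists of the vectors $\beta$ that vanish outside $J_N$ and satisfy
\[
 (\beta-\hat\beta_N)_{J_N}\tr\{(\hat\Gamma_N)_{J_NJ_N}\}^{-1}
 (\beta-\hat\beta_N)_{J_N}\le d^2/\nu_N .
\]

\begin{theorem}\label{thm:main}
Under {\rm(C1)--(C6)} and \eqref{eq:tau}, $N$ is almost surely finite, and as
$d\to0$:
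\begin{enumerate}
\item[\rm(i)] $d^2\rho(N)/(a^2\nu)\to1$ almost surely;
\item[\rm(ii)] $\pr(\beta_0\in R_N)\to1-\alpha$, provided $d^{-2}$ avoids a
 non-random set of density zero, and without this proviso if {\rm(C7)} holds;
\item[\rm(iii)] $\hat p_0(N)\to p_0$ almost surely;
\item[\rm(iv)] $E\{\hat p_0(N)\}\to p_0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:c7}
Condition (C7) holds in each of the following cases.

(a) \emph{$\rho(n)\asymp n$, and $\rho(n)/\rho(k)\to1$ implies $n/k\to1$; for
example, $\rho(n)=n$.} Here $g_n-g_k=O(|n-k|)$ and $g_n\asymp n$. The argument of
CWC uses both properties without stating them. Their Lemma~1 controls the score
on the scale $\sqrt n$. Their proof of (ii) passes from $\rho(N)/t\to1$ to their
Theorem~1, which requires $N/t\to1$.

(b) \emph{$H_n/\rho(n)$ converges almost surely, whatever the rate $\rho$.} Here
we use $g_n-g_k=O(\|H_n-H_k\|)$, which follows from \eqref{eq:terms} below. This
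case includes a working covariance that is correct up to a constant factor
$\phi$. Indeed, then $B_n=\phi H_n$, and Lemma~\ref{lem:scale} and (C6) give
$H_n/\rho(n)\to\phi\Sigma$.
\end{remark}

\section{A Counterexample}

With a misspecified working covariance, noisy subjects can hold the sandwich
variance constant while the sample size doubles. A small adaptive change in the
design can then decide at which end of this stretch sampling stops.

Take $p=1$, $m=2$, $\beta_0=1$, $h(u)=u$ and $V=I_2$. Let the $e_i$ be
independent centered normal vectors whose components have variance $5/2$ and
correlation $3/5$. Their covariance matrix has eigenvalues $1$ and $4$. By
choosing a unit vector $X_i$ we can therefore give $\xi_i=X_i\tr e_i$ any
predictable conditional variance $v_i\in[1,4]$.

For $k\ge1$ let $b_k=2^{2^k}$ and $l_k=\lceil b_k^{4/5}\rceil$. Put
$\bar v_i=(2i-1)/b_k$ on each block $b_k<i\le2b_k$, and $\bar v_i=1$ elsewhere.
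Use $v_i=\bar v_i$, with one exception: if the event
$F_k=\{|S_{b_k}|>ab_k^{1/2}\}$ occurs, use $v_i=1$ for $b_k<i\le b_k+l_k$.

\begin{proposition}\label{prop:ex}
This model satisfies {\rm(C1)--(C6)} with $\rho(n)\asymp n$. For any thresholds
satisfying \eqref{eq:tau}, along the precisions $d_k^2=a^2(1-b_k^{-1/4})/b_k$,
\[
 \pr(\beta_0\in R_N)\to\pr(|Z_1|\le a,\ |Z_1+\sqrt3Z_2|\le2a)<1-\alpha,
\]
where $Z_1$ and $Z_2$ are independent standard normal variables.
\end{proposition}

\section{Discussion}

Condition (C6) determines the sandwich information at the stopping time, but
coverage also requires the variance of the stopped score to be asymptotically
non-random. Condition (C7) supplies this, and monotonicity supplies it for most
precisions in any case. Glynn and Whitt (1992) obtain valid stopping rules from a
functional limit theorem instead. Related failures are known: Blanchet, Glynn and
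Yang (2026) study stopping times that stay random in the limit because of heavy
tails or long memory, and Bibaut and Kallus (2024) explain how outcome-dependent
variances spoil normality at a fixed sample size. In Section~3 the errors are
Gaussian and the estimate is asymptotically normal at fixed sample sizes, so the
loss of coverage is due to stopping alone.

\appendix
\section*{Appendix}
\subsection*{Technical details}

We use two standard results, the first coordinatewise and the second through the
Cram\'er--Wold device.

\medskip\noindent
\emph{Strong law} (Chow, 1965; Hall and Heyde, 1980, Theorem 2.18). Let $Y_i$ be
martingale differences, let $U_i>0$ be predictable and nondecreasing, and let
$1\le s\le2$. Then $\sum_{i\le n}Y_i=o(U_n)$ almost surely on the event that
$U_n\to\infty$ and $\sum_iU_i^{-s}E_{i-1}|Y_i|^s<\infty$.

\medskip\noindent
\emph{Central limit theorem} (Hall and Heyde, 1980, Corollary 3.1). Consider a
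square-integrable martingale difference array. Suppose that, in probability, the
row sums of conditional covariances tend to a non-random $Q$ and the row sums of
conditional $r$th absolute moments tend to $0$, for some $r>2$. Then the row sums
tend to $N(0,Q)$ in distribution.

\medskip
To secure integrability, multiply the $i$th term by the predictable indicator of
$\{\|X_i\|+E_{i-1}\|e_i\|^r\le K\}$. With probability tending to one as
$K\to\infty$, this changes no term. We apply the strong law for each $K$, and let
$K$ grow with the row in the central limit theorem.

Take $U_i=f(g_i)$ in the strong law, with $f$ positive and nondecreasing. Since
$\sum_i\|X_i\|^2f(g_i)^{-s}\le\int_0^\infty f^{-s}$, we obtain for adapted $Y_i$
\begin{equation}\label{eq:sl}
 E_{i-1}\|Y_i\|^s=O(\|X_i\|^2),\quad \int^\infty f^{-s}<\infty
 \quad\Longrightarrow\quad
 \sum_{i\le n}(Y_i-E_{i-1}Y_i)=o(f(g_n)).
\end{equation}
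The values of $f$ near the origin are immaterial. We may take $f(x)=x$ when
$s>1$, and $f=\ell$ when $s=2$.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
On each path the points $X_i\beta_0$ lie in a compact set, on which $A$, $V$ and
their inverses are bounded. Hence, uniformly in $i$,
\begin{equation}\label{eq:terms}
 H_i-H_{i-1}\asymp B_i-B_{i-1}\asymp W_iW_i\tr\asymp X_i\tr X_i,
 \qquad E_{i-1}\|\xi_i\|^r=O(\|X_i\|^2).
\end{equation}
By \eqref{eq:sl} with $s=r/2$, we have $M_n-B_n=o(g_n)$, and so $M_n=O(g_n)$.

For a lower bound, choose on each path an integer $K$ with
$K^{2-r}\sup_iE_{i-1}\|e_i\|^r\le c/2$. Then
$E_{i-1}\{e_ie_i\tr I(\|e_i\|\le K)\}\ge(c/2)I_m$ for all $i$. Apply
\eqref{eq:sl} with $s=2$ and $f=\ell$, for all integers $K$ at once. Since
$\ell(g_n)=O(\underline\lambda_n)$ by (C2),
\[
 M_n\ge\sum_{i\le n}\xi_i\xi_i\tr I(\|e_i\|\le K)
 \ge\frac c2\sum_{i\le n}W_iW_i\tr-o(\ell(g_n))I_p
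 \gtrsim\underline\lambda_nI_p .
\]

By (C6), $\rho(n)H_n^{-1}M_nH_n^{-1}\to\Sigma^{-1}$, so
$\rho(n)M_n\asymp H_n^2$. The largest eigenvalues give
$g_n^2\lesssim\rho(n)g_n$, and the smallest give
$\rho(n)\underline\lambda_n\lesssim\underline\lambda_n^2$. Thus
\[
 g_n\lesssim\rho(n)\lesssim\underline\lambda_n\le g_n,
\]
which proves all but the last assertion. Finally, $H_{n+1}-H_n=O(1)$ and
$M_{n+1}-M_n=O(1)+o(g_n)$. Hence $H_{n+1}M_{n+1}^{-1}H_{n+1}/\rho(n)\to\Sigma$,
and comparison with (C6) gives $\rho(n+1)/\rho(n)\to1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $\Phi(u,z)$ be the Jacobian of $u\mapsto A(u)V^{-1}(u)z$. It is continuous in
$u$ and linear in $z$, and the Jacobian of the score is
\[
 \dot S_n(\beta)=-H_n(\beta)
 +\sum_{i\le n}X_i\tr\Phi\{X_i\beta,\,y_i-h(X_i\beta)\}X_i .
\]
At $\beta_0$ the sum is a martingale, so $\dot S_n+H_n=o(g_n)$ by \eqref{eq:sl}.

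The $i$th terms of $\dot S_n(\beta)$, $H_n(\beta)$ and $M_n(\beta)$ all have the
form $X_i\tr PX_i$. Here $P$ is a polynomial in $e_i$ of degree at most two,
whose coefficients are fixed continuous functions of $(X_i\beta,X_i\beta_0)$. By
uniform continuity on compact sets, replacing $\beta_0$ by $\beta_n$ changes each
of the three sums by
\[
 o(1)\sum_{i\le n}\|X_i\|^2(1+\|e_i\|^2)=o(g_n),
\]
where we used \eqref{eq:sl} with $s=r/2$. This proves the first assertion. With
Lemma~\ref{lem:scale}, it also shows that $I_p+H_n^{-1}\dot S_n(\beta)\to0$
uniformly on any balls shrinking to $\beta_0$.

By \eqref{eq:sl}, $S_n=o(\ell(g_n))$. Hence $H_n^{-1}S_n=o(L_n)$, which tends to
zero. For large $n$, the map $\beta\mapsto\beta+H_n^{-1}S_n(\beta)$ is therefore
a contraction of the closed ball with center $\beta_0$ and radius
$2\|H_n^{-1}S_n\|$ into itself. Its fixed point is a consistent root. For any
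consistent roots, integrating $\dot S_n$ along the segment from $\beta_0$ to
$\tilde\beta_n$ gives $H_n^{-1}S_n=\{I_p+o(1)\}(\tilde\beta_n-\beta_0)$, and
\eqref{eq:lin} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $N=N_t$, and define
\[
 n(t)=\min\{n:\rho(n)\ge t\},\qquad G(t)=g_{n(t)},\qquad
 \Delta_t=|g_N-G(t)|/t .
\]
By Lemma~\ref{lem:scale}, $\rho(n(t))/t\to1$ and $G(t)\asymp t$.

\emph{Step 1: the limit holds along any sequence on which $\Delta_t\to0$ in
probability.} By (C5) and Lemma~\ref{lem:scale}, the eigenvalues of the
non-random matrices $\tilde M_{n(t)}/t$ stay away from $0$ and $\infty$. It
suffices to treat subsequences along which these matrices tend to a positive
definite $Q$. We have $B_N-B_{n(t)}=O(t\Delta_t)$ by \eqref{eq:terms}, and
$M_n-B_n=o(\rho(n))$. So both $B_N/t$ and $M_N/t$ tend to $Q$ in probability.

The vectors $t^{-1/2}\xi_iI(i\le N)$, $i\le n(2t)$, are martingale differences,
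because $\{i\le N\}\in\mathcal F_{i-1}$. With probability tending to one,
$N\le n(2t)$. Their sum is then $t^{-1/2}S_N$, their conditional covariances add
to $B_N/t$, and their conditional $r$th moments add to
$O(t^{-r/2}g_N)=O(t^{1-r/2})$. The central limit theorem gives
$t^{-1/2}S_N\to N(0,Q)$, and hence $M_N^{-1/2}S_N\to N(0,I_p)$. The claim
follows, because \eqref{eq:lin}, \eqref{eq:as} and (C6) give
\[
 t^{1/2}(\hat\beta_N-\beta_0)=D_0\{\Sigma^{-1/2}+o(1)\}M_N^{-1/2}S_N .
\]

\emph{Step 2: control of $\Delta_t$.} By monotonicity,
\begin{equation}\label{eq:bracket}
 |\rho(N)/t-1|<\varepsilon\quad\Longrightarrow\quad
 t\Delta_t\le G(t+\varepsilon t)-G(t-\varepsilon t).
\end{equation}
Choose non-random $\varepsilon=\varepsilon_t\to0$ so slowly that the event on the
left has probability tending to one. Under (C7), the bound on the right is then
$o_p(t)$, so $\Delta_t\to0$ in probability and no exceptional set is needed.

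Without (C7), fix $\varepsilon<1/2$. Almost surely the bound in
\eqref{eq:bracket} holds for all large $t$. For large $T$, therefore,
\[
 \frac1T\int_T^{2T}\Delta_t\,dt
 \le\frac1{T^2}\int_T^{2T}\{G(t+2\varepsilon T)-G(t-2\varepsilon T)\}\,dt
 \le\frac{4\varepsilon G(3T)}T .
\]
Since $G(3T)=O(T)$ and $\varepsilon$ is arbitrary, the left side tends to zero
almost surely. By bounded convergence, the average $\delta_j$ of
$\varphi(t)=E\min(1,\Delta_t)$ over $[2^j,2^{j+1})$ tends to zero. As in the
lemma of Koopman and von Neumann (1932), let $\mathcal E$ consist of the points
of each such interval at which $\varphi(t)>\delta_j^{1/2}$. By Markov's
inequality they fill at most a fraction $\delta_j^{1/2}$ of the interval. Thus
$\mathcal E$ has density zero, and $\varphi(t)\to0$ outside it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:as}, $\rho(n)a_n^2\nu_n\to a^2\nu$ almost surely. The numbers
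$a_n^2\nu_n$ are positive and tend to zero, so $N$ is finite and $N\to\infty$ as
$d\to0$. Part (iii) follows from \eqref{eq:as}, and part (iv) from
$\hat p_0(N)\le p$. For small $d$,
\[
 a_N^2\nu_N\le d^2<a_{N-1}^2\nu_{N-1}.
\]
Multiplying by $\rho(N)$ and using $\rho(N)/\rho(N-1)\to1$ gives (i).

Put $t=a^2\nu/d^2$. Then $\rho(N)/t\to1$, $t\hat\Gamma_N\to\Sigma^{-1}$ and
$d^2/\nu_N\to a^2$ almost surely. Once $J_N=J$, the event $\beta_0\in R_N$ is
\[
 Z_t\tr\{t(\hat\Gamma_N)_{JJ}\}^{-1}Z_t\le d^2/\nu_N,
 \qquad Z_t=t^{1/2}(\hat\beta_N-\beta_0)_J .
\]
By Theorem~\ref{thm:clt}, the quadratic form tends to $\chi^2(p_0)$ in
distribution as $t\to\infty$ outside $\mathcal E$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Here $H_n=g_n=n$, $B_n=\sum_{i\le n}v_i$ and $\tilde\beta_n-\beta_0=S_n/n$.
Conditions (C1)--(C4) are clear. Put $\tilde M_n=1+\sum_{i\le n}\bar v_i$ and
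$\rho(n)=n^2/\tilde M_n\asymp n$, interpolated linearly. On $[b_k,2b_k]$ we have
$\tilde M_n=n^2/b_k+C$, and between blocks $\tilde M_n=n+C$, with $C>0$ constant
on each interval. So $\rho$ is strictly increasing. The adaptive changes give
$B_n-\tilde M_n=O(n^{4/5})$. By \eqref{eq:sl}, $M_n-B_n$ and $S_n$ are
$O(n^{2/3})$. Hence (C5) and (C6) hold, with $\Sigma=1$. For large $n$ the
variable is selected, and
\[
 n^2\nu_n=M_n-S_n^2/n=B_n+O(n^{2/3}).
\]

Drop the index $k$. The stopping inequality reads $b\nu_n\le1-b^{-1/4}$. Earlier
blocks add only $O(b^{1/2})$ to $B_n$. On almost every path, the following hold
for large $k$.
\begin{itemize}
\item Since $B_n\ge n$, we have $\nu_n\ge n^{-1}-C'n^{-4/3}$ for large $n$, with
 $C'$ depending on the path. This bound is eventually decreasing, and at $n=b$ it
 exceeds $(1-b^{-1/4})/b$. As $N\to\infty$, it follows that $N>b$.
\item On $F$, we have $B_{b+l}=b+l+O(b^{1/2})$. So
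 $b\nu_{b+l}=1-\{1+o(1)\}b^{-1/5}$, and $b<N\le b+l$.
\item Off $F$, we have $B_n=n^2/b+O(b^{1/2})$ on $[b,2b]$, so
 $b\nu_n=1+O(b^{-1/3})$ there. Also $B_{2b+l}=4b+l+O(b^{1/2})$, so
 $b\nu_{2b+l}=1-\{3/4+o(1)\}b^{-1/5}$. Hence $2b<N\le2b+l$.
\end{itemize}

The variables $\zeta_i=\xi_i/v_i^{1/2}$ are independent and standard normal. Put
\[
 Z_{1k}=b^{-1/2}S_b,\qquad
 Z_{2k}=(3b)^{-1/2}\sum_{b<i\le2b}\bar v_i^{1/2}\zeta_i .
\]
Since $v_i=1$ for $2b^{1/2}<i\le b$ and $\sum_{b<i\le2b}\bar v_i=3b$, this pair
tends in distribution to $(Z_1,Z_2)$. By Doob's inequality, $S_n$ varies by
$o_p(b^{1/2})$ over each of $[b,b+l]$ and $[2b,2b+l]$.

Coverage means $|S_N|\le Nd$. On $F$ it requires $a<|Z_{1k}|\le a+o_p(1)$, which
has vanishing probability. Off $F$, that is, when $|Z_{1k}|\le a$, it means
$|Z_{1k}+\sqrt3Z_{2k}|\le2a+o_p(1)$. This gives the stated limit, which is
strictly less than $\pr(|Z_1|\le a)=1-\alpha$.
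\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anscombe, F. J. (1952). Large-sample theory of sequential estimation.
\emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

Bibaut, A. and Kallus, N. (2024). Demystifying inference after adaptive
experiments. arXiv:2405.01281.

Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential
stopping. arXiv:2609.00717.

Chang, Y.-c. I. (1996). Sequential fixed size confidence regions for regression
parameters in generalized linear models. \emph{Statist. Sinica} 6, 899--916.

Chen, Z., Wang, Z. and Chang, Y.-c. I. (2019). Sequential estimation for GEE with
adaptive variables and subject selection. arXiv:1903.00593. (Our comments and
numbering refer to this version.)

Chow, Y. S. (1965). Local convergence of martingales and the law of large
numbers. \emph{Ann. Math. Statist.} 36, 552--558.

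Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width
sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36,
457--462.

Glynn, P. W. and Whitt, W. (1992). The asymptotic validity of sequential stopping
rules for stochastic simulations. \emph{Ann. Appl. Probab.} 2, 180--198.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press, New York.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or
continuous time. \emph{Scand. J. Statist.} 9, 79--94.

Jacod, J. and S\o rensen, M. (2018). A review of asymptotic theory of estimating
functions. \emph{Stat. Inference Stoch. Process.} 21, 415--434.

Koopman, B. O. and von Neumann, J. (1932). Dynamical systems of continuous
spectra. \emph{Proc. Natl. Acad. Sci. USA} 18, 255--263.

Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an
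autoregressive parameter. \emph{Ann. Statist.} 11, 478--485.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic
regression models with applications to identification and control of dynamic
systems. \emph{Ann. Statist.} 10, 154--166.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using
generalized linear models. \emph{Biometrika} 73, 13--22.

Wang, Z. and Chang, Y.-c. I. (2013). Sequential estimate for linear regression
models with uncertain number of effective variables. \emph{Metrika} 76, 949--978.

Wang, Z. and Chang, Y.-c. I. (2018). Distributed sequential method for analyzing
massive data. arXiv:1812.09424.

Yin, C., Zhao, L. and Wei, C. (2006). Asymptotic normality and strong consistency
of maximum quasi-likelihood estimates in generalized linear models. \emph{Sci.
China Ser. A} 49, 145--157.

\endgroup
\end{document}
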